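# Exact and Periodic Task Release Policies for Certainty-Equivalent Decision Making Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A human operator serves a queue of identical decision making tasks. The reward from a task is a strictly sigmoidal function of the time spent on it, waiting tasks are penalized at rate $c$, and the queue length follows its deterministic certainty-equivalent evolution. Srivastava, Carli, Bullo and Langbort gave conditions for local maxima of the $N$-stage problem when the queue never empties, and searched over $2^N$ sets of processed tasks. We allow the queue to empty, and reduce the global problem to polynomially many one-dimensional problems. We then solve the infinite horizon problem exactly. A periodic policy is optimal, and the tasks processed in one period have indices $\lfloor i\alpha\rfloor$ for some real $\alpha$. For arrival rates in a compact set above a critical rate, the period is $O(c^{-1/2})$ as $c\to0$, under a nondegeneracy condition on the reward. This order is attained, and for almost every such arrival rate the period is $c^{-1/3+o(1)}$.

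## I. Introduction

An operator who inspects a stream of images decides more accurately when given more time per image. Meanwhile the other images wait and lose value. A standard model takes the accuracy to be a sigmoidal function of time [14], so that a brief inspection is worth little and some tasks are best dropped. A decision support system must therefore choose both the tasks to release and their durations.

Srivastava et al. [1] posed this as an average reward problem for the expected queue length, and approximated it by a receding horizon scheme. Their main result [1, Theorem 7] concerns the $N$-stage problem with a queue that never empties. It gives conditions for the existence of a local maximum with a prescribed set of processed tasks, and their algorithm examines all $2^N$ sets. Later work treats heterogeneous tasks and bounds the performance of the receding horizon policy [2], [3]. There the finite horizon problem is solved to accuracy $\epsilon$ by discretization, in time $O(N/\epsilon^2)$. To our knowledge, the infinite horizon problem of [1] has not been solved.

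Structural results for stochastic queues with controlled service are given by Stidham and Weber [4], George and Harrison [5], Hopp et al. [6], and Gupta and Srivastava [7]. Cassandras et al. [8] and Cho et al. [9] decompose deterministic queues with convex costs into busy periods. We use the same decomposition, although here each busy period is itself a nonconvex problem.

Hajek [10] and Altman et al. [11] proved that balanced admission sequences are optimal when the service process and the admitted fraction are given. Here both are optimized. Our proof of balance adapts the non-crossing argument of Aubry and Le Daeron [12], which has to be supplemented to handle idle time and the convex part of the reward.

We study identical tasks with a strictly sigmoidal performance function $f$, in the deterministic model of [1]. Let $K=\max f'/c$. Our contributions are the following.

i) We find a global maximum of the $N$-stage problem, whether or not the queue empties, from $O(M^5)$ line searches and $O(M^6)$ monotone scalar equations, where $M=\min\{N,\lceil K\rceil\}$ (Theorem 4).

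ii) For every arrival rate and penalty rate, we determine an optimal infinite horizon policy. It has period at most $\lceil K\rceil$, obeys a threshold rule, and processes a balanced set of tasks over one period (Theorem 7).

iii) Above a critical arrival rate, and under a nondegeneracy condition, we determine the worst-case and the typical order of the period as $c\to0$ (Theorem 9).

Sections II and III contain the preliminaries and the model. Sections IV, V and VI prove the three results in turn. Section VII gives examples, and Section VIII concludes.

## II. Preliminaries

### A. Sigmoidal functions

Throughout, $f:\mathbb R_{\ge0}\to[0,1]$ is nondecreasing and continuously differentiable. It is *strictly sigmoidal*: for some $t_{\rm inf}>0$, the derivative $f'$ is strictly increasing on $[0,t_{\rm inf}]$ and strictly decreasing on $[t_{\rm inf},\infty)$. In particular, $f'>0$ on $(0,\infty)$ and $f'(t)\to0$ as $t\to\infty$.

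The function $tf'(t)-f(t)+f(0)$ is positive on $(0,t_{\rm inf}]$ and strictly decreasing afterwards. Hence the ratio $(f(t)-f(0))/t$, which tends to zero, has a unique maximizer $t^*>t_{\rm inf}$. Its maximum value is $f'(t^*)>f'(0)$.

### B. Balanced sequences and rational approximation

We write $\{s\}=s-\lfloor s\rfloor$. The next fact is due to Graham, Lin and Lin [13]. We include a proof of the form that we need.

**Lemma 1 (Nearly additive sequences).** *Let $d(1),\dots,d(P)$ be integers with $0\le d(m+n)-d(m)-d(n)\le1$ whenever $m+n\le P$. Then some real $\alpha$ satisfies $d(m)<m\alpha<d(m)+1$ for all $m\le P$.*

*Proof.* It suffices to prove $n\,d(m)<m(d(n)+1)$ for all $m,n\le P$. We use induction on $m+n$. The case $m=n$ is clear. If $m>n$, then
$$n\,d(m)\le n\,d(m-n)+n(d(n)+1)<m(d(n)+1).$$
If $m<n$, then
$$n\,d(m)<m(d(n-m)+1)+m\,d(m)\le m(d(n)+1).\qquad\blacksquare$$

A real number $\omega$ is *of class $\eta\ge0$* if, for some $\beta>0$, we have $|\omega-n/m|\ge\beta m^{-2-\eta}$ for all integers $n$ and $m\ge1$. We use two standard facts [15].

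- Almost every $\omega$ is of class $\eta$ for every $\eta>0$.
- If $\omega$ is of class $0$, or *badly approximable*, then successive denominators of its continued fraction convergents $n/m$ have bounded ratios. These convergents are reduced and satisfy $|\omega-n/m|\le m^{-2}$.

### C. One-dimensional problems

As in [1], we treat one-dimensional problems as elementary operations. A *bisection* locates where a continuous monotone function crosses a given level. A *line search* finds a global maximum of a continuous function on a compact interval. The one-stage problem is already a line search. Our complexity bounds count these operations, not bit operations.

## III. Problem setup

Tasks $k=0,1,2,\dots$ arrive at rate $\lambda>0$. Task $k$ receives duration $t_k\ge0$ and yields the benefit $f(t_k)-cn_kt_k-c\lambda t_k^2/2$, where $c>0$ and
$$n_{k+1}=\max\{\nu,\;n_k-1+\lambda t_k\},\qquad n_0\ge\nu\ge0 .$$
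The floor is $\nu=0$ in [1] and $\nu=1$ in [3]. We allow any $\nu\ge0$.

We set $x_k=n_k-\nu$, $u_k=\lambda t_k$, and
$$F(u)=f(u/\lambda)-f(0),\qquad \gamma=\frac c\lambda,\qquad a=\lambda t_{\rm inf},\qquad K=\frac{f'(t_{\rm inf})}{c}.$$
Thus $\max F'=F'(a)=\gamma K$. After subtracting the constant $f(0)$, the dynamics and the stage reward are
$$x_{k+1}=\max\{0,x_k-1+u_k\},\qquad r(x,u)=F(u)-\gamma\Big((x+\nu)u+\frac{u^2}{2}\Big).\tag{1}$$

A task is *dropped* if $u_k=0$, and *processed* otherwise. A processed task is *regular* if $u_k\ge a$, and *exceptional* if $u_k<a$. Let $\phi:(0,\gamma K]\to[a,\infty)$ be the inverse of the decreasing branch of $F'$.

## IV. Dynamic queue with finite horizon

### A. Problem description

Given $x_0\ge0$ and $N\in\mathbb N$, the problem is
$$\underset{u_0,\dots,u_{N-1}\ge0}{\text{maximize}}\quad\sum_{k=0}^{N-1}r(x_k,u_k)\quad\text{subject to (1).}\tag{2}$$
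For $\nu=0$ this is problem (16) of [1]. A maximum exists because the objective is continuous and $r(x,u)\le1-\gamma u^2/2$.

### B. Optimal policy

A *block* of length $q$ from $y$ is an allocation $(u_0,\dots,u_{q-1})$ whose trajectory from the state $y$ has $x_1,\dots,x_{q-1}>0$. Put $e=y+\sum_ku_k$. Then $x_q=\max\{0,e-q\}$ and
$$x_k=y-k+\sum_{l<k}u_l=e-k-\sum_{l\ge k}u_l\qquad(0\le k<q).\tag{3}$$
The total reward is
$$R=\sum_{k=0}^{q-1}\big(F(u_k)+\gamma(k-\nu)u_k\big)-\frac\gamma2(e^2-y^2).\tag{4}$$
These formulas hold for every allocation for which the expressions in (3) are nonnegative.

A block is *efficient* in either of two cases:

- it is best among the $q$-stage allocations leading from $y$ to $0$, in which case we put $\bar e=q$;
- it is best among all $q$-stage allocations from $y$, in which case we put $\bar e=\infty$.

Cutting a solution of (2) at its visits to $0$ gives efficient blocks. The last has $\bar e=\infty$ and the others have $\bar e=q$.

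The first-order condition and the interchange in the next lemma adapt [1, Lemma 6]. Statement ii) is a familiar property of allocations with sigmoidal returns [16].

**Lemma 2 (Properties of efficient blocks).** *Consider an efficient block that processes some task, and let $b$ be the first such task.*

i) *There is $\mu$ such that $F'(u_k)=\mu-\gamma k$ for every processed task $k$, and $e=e(\mu):=\min\{\bar e,\mu/\gamma-\nu\}$.*

ii) *At most one task is exceptional.*

iii) *We have $\gamma(q-1)<\mu\le\gamma(b+K)$, $\;q-b\le\lceil K\rceil$, and $y-K<b\le y$.*

iv) *If $k+1<q$ and $x_k\ge1$, then $u_k\le u_{k+1}$.*

*Proof.* A small transfer of time between two processed tasks preserves $e$ and keeps $x_1,\dots,x_{q-1}$ positive. By (4), $F'(u_k)+\gamma k$ therefore has a common value $\mu$ on the processed tasks. The derivative of $R$ in one positive duration is $\mu-\gamma(\nu+e)$. That duration can always be decreased, and it can be increased if $e<\bar e$. This proves i).

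Along a transfer between two exceptional tasks, $R$ would be strictly convex. This proves ii).

Next, $e=q-1+x_{q-1}+u_{q-1}>q-1$ and $e>y$. Also $\gamma e\le\mu=F'(u_b)+\gamma b\le\gamma(K+b)$, and $x_b=y-b\ge0$. These inequalities give iii).

If $x_k\ge1$, interchanging $u_k$ and $u_{k+1}$ keeps (3) nonnegative and preserves $e$. It changes $R$ by $\gamma(u_k-u_{k+1})$, which proves iv). $\blacksquare$

The *pivot* $j$ of such a block is its exceptional task if it has one, and $b$ otherwise. Its *type* is $(y,q,\bar e,b,j)$.

Fix a type and let $I=(\gamma(q-1),\gamma(b+K)]$. For $\mu\in I$ and $b\le k<q$, put $U_k=U_k(\mu)=\phi(\mu-\gamma k)$. This is increasing in $k$ and decreasing in $\mu$. For $S\subseteq\{b,\dots,q-1\}\setminus\{j\}$, define
$$u_k=U_k(\mu)\ \ (k\in S),\qquad u_j=e(\mu)-y-\sum_{k\in S}U_k(\mu),\qquad u_k=0\ \text{ otherwise},\tag{5}$$
and define $x_k$ by (3), regardless of signs.

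For $k\le j$, the number $x_k$ depends on $S$ only through $S\cap[b,k)$, and it is nonincreasing in $\mu$. For $k>j$, it depends on $S$ only through $S\cap[k,q)$, and it is nondecreasing in $\mu$. We introduce a forward and a backward rule.

**(F)** For $b\le k<j$: $k\in S$ if and only if $\min\{x_k,U_k\}<1$.

**(B)** For $j<k<q$: if $k\notin S$, then $x_k<U_k$. If $k\in S$, then $x_k\ge0$. If $k\in S$, $k+1<q$ and $k+1\notin S$, then $x_k<1$.

A *window* is an integer interval $[b,m)$ with $m\le j$, or $[m,q)$ with $m>j$. A subset of a window is *admissible at $\mu$* if the corresponding rule holds throughout the window.

**Lemma 3 (Forward and backward rules).**

i) *Every efficient block that processes a task has the form (5) and satisfies (F) and (B).*

ii) *Fix a type and a window with $n$ elements. At each $\mu\in I$, at most one subset is admissible. Each subset is admissible on an interval of values of $\mu$, and this interval is nonempty for at most $1+n(n+1)/2$ subsets.*

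*Proof.* We begin with i). The form (5) follows from Lemma 2.

Let $b\le k<j$, so that $j$ is exceptional. If $x_k<1$, then $k$ is processed, because $x_{k+1}>0$. Suppose that $U_k<1$ and $k$ is dropped, and let $l$ be the last processed task before $k$. Then $u_l=U_l<1$, and $x_l<1$ by Lemma 2 iv). So task $l+1\le k$ is dropped at a state below $1$, which we have just excluded.

Conversely, suppose that $k$ is processed with $x_k\ge1$ and $U_k\ge1$. Then $x_{k+1}\ge1$, and $u_{k+1}\ge u_k\ge\max\{1,a\}$ by Lemma 2 iv). Iterating gives $u_j\ge a$, a contradiction. This proves (F).

In (B), the second condition is clear and the third follows from Lemma 2 iv). For the first, let $k>j$ be dropped and let $l$ be the last processed task before it. Then $x_l<1$, so $x_k\le x_l+u_l-1<u_l\le U_k$.

We turn to ii). Each rule decides the membership of $k$ from the memberships already decided, which gives uniqueness. For a fixed subset, each condition compares a monotone function of $\mu$ with a constant, which gives the interval property.

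For the count, take subsets admissible at $\mu$ and at $\tilde\mu\le\mu$, and mark the quantities of the second with a tilde. We have $U_k\le\tilde U_k$ and $e\ge\tilde e$.

*Forward windows.* List the elements as $k_1<k_2<\cdots$, and put $k_0=b-1$ and $s_i=y+\sum_{1\le h<i}U_{k_h}$. Then $k_i$ is the least $k>k_{i-1}$ in the window with $k>s_i-1$ or $U_k<1$. If $k_h\le\tilde k_h$ for all $h<i$, then $s_i\le\tilde s_i$. By induction, whenever $\tilde k_i$ exists, so does $k_i$, and $k_i\le\tilde k_i$. Hence distinct admissible subsets have distinct values of $\sum_i(m-k_i)$. This integer lies between $0$ and $n(n+1)/2$.

*Backward windows.* List the elements as $k_1>k_2>\cdots$. Put $k_0=q$, $s_0=e$, and $s_i=s_{i-1}-U_{k_i}=k_i+x_{k_i}$ for $i\ge1$. Then $k_i$ is the largest $k<k_{i-1}$ in the window with $k+U_k\le s_{i-1}$. We show by induction that, whenever $\tilde k_i$ exists, so does $k_i$, and
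$$k_i\ge\tilde k_i,\qquad\text{and}\qquad s_i\ge\tilde s_i\ \text{ if }\ \tilde U_{\tilde k_i}>1 .$$

If $s_{i-1}\ge\tilde s_{i-1}$, then $\tilde k_i+U_{\tilde k_i}\le\tilde s_{i-1}\le s_{i-1}$. Otherwise $i\ge2$ and $\tilde U_{\tilde k_{i-1}}\le1$, so that $\tilde k_i+U_{\tilde k_i}\le\tilde k_i+1\le k_{i-1}\le s_{i-1}$. In both cases $k_i$ exists and $k_i\ge\tilde k_i$.

Now let $\tilde U_{\tilde k_i}>1$, so that the first case applies. If $k_i=\tilde k_i$, then $s_i\ge\tilde s_i$ at once. If $k_i>\tilde k_i$, then $\tilde k_i<q-i$. The run of consecutive elements of the second subset that starts at $\tilde k_i$ therefore ends before $q-1$, and by (B) it ends at a state below $1$. The states increase along this run because its durations exceed $1$. Hence $\tilde s_i<\tilde k_i+1\le k_i\le s_i$, and the induction is complete.

It follows that distinct admissible subsets have distinct values of $\sum_i(k_i-m+1)$, which gives the same bound. $\blacksquare$

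In the following procedure, $C_y(q)$ records the best reward found for $q$ stages from $y$ to $0$. Likewise $T_y(q)$ records the best reward found with a free final state.

**Algorithm 1 (Optimal allocation over a finite horizon).**

1. For $y\in\{0,x_0\}$, set $T_y(q)=0$ for all $q\le N$. Set $C_y(q)=0$ if $q=\max\{1,\lceil y\rceil\}$, and $C_y(q)=-\infty$ otherwise.
2. Perform steps 3 and 4 for every type with $y\in\{0,x_0\}$, $\bar e\in\{q,\infty\}$, $y-K<b\le y$, and $0\le b\le j<q\le\min\{N,b+\lceil K\rceil\}$.
3. List the admissible subsets of $[b,j)$ and of $[j+1,q)$, with their intervals, by enlarging each window one task at a time.
4. For each pair of subsets whose intervals meet, let $S$ be their union. Maximize the reward of (5) over those $\mu\in I$ for which $u_j\ge0$ and $x_k\ge0$ for all $k<q$. Update $C_y(q)$ if $\bar e=q$, and $T_y(q)$ otherwise.
5. Compute $W_0(1),\dots,W_0(N-1)$ and then $W_{x_0}(N)$ from
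$$W_y(n)=\max\Big\{T_y(n),\ \max_{1\le q<n}\big(C_y(q)+W_0(n-q)\big)\Big\}.$$
Return the allocation that gives $W_{x_0}(N)$.

The constraints in step 4 are monotone in $\mu$, so they define an interval that is closed in $I$. If it is open at its left end, we add that endpoint by taking limits. The limits exist because the durations are monotone and bounded there. Each maximization in step 4 is thus a line search.

**Theorem 4 (Dynamic queue with finite horizon).** *Let $f$ be strictly sigmoidal and let $M=\min\{N,\lceil K\rceil\}$. Algorithm 1 returns a global maximum of (2). It uses $O(M^5)$ line searches and $O(M^6)$ bisections, on functions that require $O(M)$ evaluations of $F$ and $\phi$, followed by $O(NM)$ additions and comparisons.*

*Proof.* Each recorded value is the reward of an allocation with the stated endpoints. Hence $W_{x_0}(N)$ is the reward of a feasible allocation.

Conversely, cut a solution of (2) into efficient blocks. Step 1 covers the blocks that process no task. By Lemma 2 iii) and Lemma 3 i), every other block belongs to a family searched in step 4. So $W_{x_0}(N)$ is at least the optimal value.

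There are $O(M^3)$ types. The restriction of an admissible subset to a smaller window is admissible, and extending a subset by one task requires $O(1)$ bisections. By Lemma 3 ii), step 3 uses $O(M^3)$ bisections per type. It produces two families, each of $O(M^2)$ disjoint intervals, so $O(M^2)$ pairs meet. Finally, $C_0(q)=-\infty$ for $q>M$, which bounds the work in step 5. $\blacksquare$

**Remark 5 (Notes on empty queues).** If $N\ge x_0+K+1$, then by Lemma 2 iii) no solution of (2) is a single block. (A block that processes no task has length at most $x_0+1$.) For long horizons, every optimal allocation therefore empties the queue, and the non-emptiness assumption of [1] excludes all of them. $\square$

## V. Dynamic queue with infinite horizon

### A. Problem description

We now consider
$$\text{maximize}\quad\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}r(x_k,u_k)\quad\text{subject to (1).}\tag{6}$$
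For $\nu=0$ this is problem (15) of [1], up to the constant $f(0)$. The limit exists for the optimal policy found below.

### B. Optimal policy

A *cycle* is a block that leads from $0$ to $0$. Let $g\ge0$ be the largest reward per stage among the allocations that lead from $0$ to $0$ in at most $\lceil K\rceil$ stages. The maximum exists by compactness. Cutting at the visits to $0$ shows that a cycle attains it. We call a cycle *optimal* if its reward per stage is $g$.

Cut a solution of (2) into efficient blocks. By Lemma 2 iii), the first and the last block each process at most $\lceil K\rceil$ tasks. The others are cycles of length at most $\lceil K\rceil$. Since $r\le1$, every allocation from every initial state satisfies
$$\sum_{k=0}^{N-1}r(x_k,u_k)\le gN+2\lceil K\rceil.\tag{7}$$
An allocation from $0$ to $0$ can be repeated, so by (7) its reward per stage is at most $g$. In particular, optimal cycles are efficient.

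Let $V(x)$ be the supremum of $R-gn$ over the allocations that lead from $x$ to $0$, where $R$ is the reward and $n\ge0$ is the number of stages. Then $V$ is finite by (7), and $V(0)=0$. It is nonincreasing, because lowering the initial state raises no later state. If an allocation leads from $x$ to $x'$ in $n$ stages with reward $R$, then
$$V(x)\ge R-gn+V(x').\tag{8}$$
Equality holds on every segment of an optimal cycle, since the inequalities for its stages add up to an equality.

Fix an optimal cycle of length $q\ge2$, with processed tasks $0=k_0<\dots<k_{p-1}$. Repeat it in both directions, so that $k_{i+p}=k_i+q$ for $i\in\mathbb Z$. Define the starting times $s_i=k_i+x_{k_i}$ and the finishing times $\tau_i=s_i+u_{k_i}$. Then $s_{i+1}=\tau_i$, except that $s_{i+1}=\lceil\tau_i\rceil$ when $i\equiv-1\pmod p$.

**Lemma 6 (Properties of optimal cycles).** *For an optimal cycle of length $q\ge2$, the following hold.*

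i) *Every regular duration exceeds $1$, and every processed task has $x_k<1$. Thus $k_i=\lfloor s_i\rfloor$.*

ii) *The states $x_0,\dots,x_{q-1}$ are distinct. Thus $s_h-s_i\notin\mathbb Z$ if $h\not\equiv i\pmod p$.*

iii) *If $h\not\equiv i\pmod p$ and the tasks $k_h,k_i$ are regular, then $\lfloor s_{h+1}-s_{i+1}\rfloor=\lfloor s_h-s_i\rfloor$.*

*Proof.* Since $x_1>0$, we have $u_0>1$. A regular task $k$ has $u_k=U_k\ge U_0\ge u_0>1$.

Suppose that some processed task has $x_k\ge1$, and take the last such task. Since $x_{q-1}+u_{q-1}\le1$, we have $k<q-1$. By Lemma 2 iv), task $k+1$ is processed, so $u_k\le x_{k+1}<1$. Hence $k$ is exceptional, and all later processed tasks of the cycle have durations above $1$. In particular, task $q-1$ is dropped.

Let $l>k$ be the first dropped task. Then $u_k\le x_{k+1}\le\dots\le x_l$. Moving the duration $u_k$ from task $k$ to task $l$ keeps (3) nonnegative and raises (4) by $\gamma(l-k)u_k$. This contradiction proves i).

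For ii), suppose that $x_k=x_l$ with $k<l<q$. Then $k\ge1$, so $\delta=\min\{x_k,\dots,x_l\}>0$. By equality in (8), the loop $u_k,\dots,u_{l-1}$ earns $g(l-k)$. Started from $x_k-\delta$, the same durations form a loop through $0$ that earns $(g+\gamma\delta)(l-k)$. Starting that loop at its visit to $0$ and repeating it contradicts (7).

For iii), by symmetry and ii), it suffices to prove for each integer $n$ that
$$s_i<s_h+n\quad\Longrightarrow\quad s_{i+1}\le s_{h+1}+n.\tag{9}$$
Assume $s_i<s_h+n$. We first show that $\tau_i\le\tau_h+n$. Put
$$x=s_i-k_i,\quad z=\tau_i-k_i,\quad\tilde x=s_h-k_h,\quad\tilde z=\tau_h-k_h,\quad m=k_h+n-k_i .$$
By i), $m\ge0$. If $\tau_i>\tau_h+n$, then $x<\tilde x+m<\tilde z+m<z$.

For $0\le\xi<1\le\zeta$, allocate $\zeta-\xi$ at state $\xi$ and then drop $\lfloor\zeta\rfloor-1$ tasks. By (8),
$$V(\xi)\ge F(\zeta-\xi)-\gamma\nu(\zeta-\xi)-\frac\gamma2(\zeta^2-\xi^2)-g\lfloor\zeta\rfloor+V(\{\zeta\}).\tag{10}$$
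By i), the pairs $(\xi,\zeta)=(x,z)$ and $(\tilde x,\tilde z)$ describe segments of the cycle, so both give equality in (10).

Replace them by $(x,\tilde z+m)$ and $(\tilde x,z-m)$, and add the two instances of (10). The new durations have the same sum as the old ones and lie strictly between them. Since $F$ is strictly concave on $[a,\infty)$, the sum of the $F$ terms strictly increases. The sum of the $\zeta^2$ changes by $2m(\tilde z+m-z)\le0$. All other sums are unchanged. This contradicts (10), so $\tau_i\le\tau_h+n\le s_{h+1}+n$.

If $s_{i+1}=\tau_i$, this proves (9). Otherwise $s_{i+1}=\lceil\tau_i\rceil>\tau_i$. Since $u_{k_i}>1$, the cycle then drops its last task, at the state $w=\{\tau_i\}$. Hence $V(w)=-g$.

If (9) failed, task $k_{h+1}$ would receive a duration $u>0$ at a state $w'\in[w,1)$, and $w'\ne w$ by ii). Apply the same duration at $w$. By (8), its equality case at $w'$, and the monotonicity of $V$,
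$$V(w)\ge V(w')+\gamma(w'-w)u>V(w')\ge-g .$$
The last inequality comes from dropping a task at $w'$. This contradicts $V(w)=-g$. $\blacksquare$

**Theorem 7 (Dynamic queue with infinite horizon).** *Let $f$ be strictly sigmoidal, $c,\lambda>0$, and $\nu,x_0\ge0$.*

i) *The optimal value of (6) is $g$. It is attained by dropping tasks until the state is $0$ and then repeating an optimal cycle. Every optimal cycle has length $q\le\lceil K\rceil$. One can be found with $O(\lceil K\rceil^4)$ line searches and $O(\lceil K\rceil^5)$ bisections.*

*Consider any optimal cycle with $q\ge2$, and let $p$ be its number of processed tasks.*

ii) *A task $k<q-1$ is processed if and only if $x_k<1$. For some $\mu$, all processed tasks except at most one have $u_k=\phi(\mu-\gamma k)$.*

iii) *There are $\alpha>1$ and a set $\mathcal W$ of $p$ consecutive integers containing $0$ such that $k_i=\lfloor i\alpha\rfloor$ for all $i\in\mathcal W$.*

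iv) *If no task is exceptional, then $\gcd(p,q)=1$ and $k_i=\lfloor iq/p\rfloor$ for all $i\in\mathbb Z$.*

*Proof.* The stated policy has average reward $g$, which is optimal by (7). The length bound is Lemma 2 iii). To find an optimal cycle, run steps 1–4 of Algorithm 1 with $N=\lceil K\rceil$ on the $O(\lceil K\rceil^2)$ types with $y=b=0$ and $\bar e=q$. Maximize $C_0(q)/q$, and cut the maximizer at its first return to $0$. This proves i).

Dropping a task at a state below $1$ ends the cycle. So ii) follows from Lemma 6 i) and Lemma 2.

For iv), let $1\le m<p$. Since $s_0=0$, Lemma 6 gives $k_m<s_{i+m}-s_i<k_m+1$ for every $i$. Averaging over $i=0,\dots,p-1$ gives
$$k_m<mq/p<k_m+1 .$$
Thus $k_m=\lfloor mq/p\rfloor$, and $p$ does not divide $mq$. This proves iv). It also proves iii) in this case, since the durations exceed $1$ and hence $q>p$.

It remains to prove iii) when a task $k_J$ with $0\le J<p$ is exceptional. We may assume $p\ge2$. Take $\mathcal W=\{J-p+1,\dots,J\}$, so that $k_i$ is regular for every $i\in\mathcal W\setminus\{J\}$. By Lemma 6 iii), for $1\le m<p$ the integer
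$$d(m)=\lfloor s_{i+m}-s_i\rfloor\qquad(i,\,i+m\in\mathcal W)$$
does not depend on $i$. Splitting $s_{i+m+n}-s_i$ at $s_{i+m}$ verifies the hypothesis of Lemma 1. Let $\alpha$ be the number it provides. Then $\alpha>d(1)\ge1$.

For positive $i\in\mathcal W$ we get $k_i=d(i)=\lfloor i\alpha\rfloor$. For negative $i\in\mathcal W$, the time $s_i$ is not an integer, so $k_i=-d(-i)-1=\lfloor i\alpha\rfloor$. $\blacksquare$

**Remark 8 (Notes on light load).** If $\lambda t^*\le1$, a cycle of length one is optimal for every $c$. Indeed, $1>a$ and $F(1)\ge F'(1)$ in this case. The tangent to $F$ at $1$ thus lies above $F$ at $0$ and on $[a,\infty)$, and by convexity also on $[0,a]$. So $G(u)=r(0,u)$ satisfies $G(u)\le G(1)+G'(1)(u-1)$ for all $u\ge0$.

If $G'(1)\le0$, no stage earns more than $\max_{[0,1]}G$. If $G'(1)>0$, a cycle earns at most $qG(1)+G'(1)(e-q)\le qG(1)$. In both cases $g=\max_{[0,1]}G$. $\square$

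## VI. Dynamic queue with small latency penalty

### A. Problem description

We now consider problem (6) with $\lambda>1/t^*$ and let $c\to0$. Theorem 7 bounds the period by $O(1/c)$ and permits an exceptional task. We determine the true order of the period, and show that the exceptional task disappears. Put
$$\omega=\lambda t^*>1,\qquad\rho=F(\omega)/\omega=F'(\omega).$$

### B. Optimal policy

**Theorem 9 (Dynamic queue with small latency penalty).** *Let $f$ be strictly sigmoidal and twice continuously differentiable, with $f''(t^*)<0$, and fix $\nu\ge0$. For each compact $\Lambda\subset(1/t^*,\infty)$ there are $c_0,C>0$ such that, for $\lambda\in\Lambda$ and $c\le c_0$, every optimal cycle has the following properties.*

i) *It processes exactly the tasks $k_i=\lfloor iq/p\rfloor$, $0\le i<p$, where $p<q$ are coprime. Their durations are $\phi(\mu-\gamma k_i)$, where $\mu$ is the unique solution of*
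$$\sum_{i=0}^{p-1}\phi\big(\mu-\gamma\lfloor iq/p\rfloor\big)=q .$$

ii) *It satisfies $q\le Cc^{-1/2}$ and $|q-p\omega|\le C$. This leaves $O(c^{-1/2})$ candidate cycles, each determined by one bisection.*

*Moreover, the following hold as $c\to0$, for every choice of optimal cycles.*

iii) *There are arrival rates $\lambda(c)\to2/t^*$ for which $q=\Theta(c^{-1/2})$.*

iv) *For almost every fixed $\lambda>1/t^*$, we have $q=c^{-1/3+o(1)}$. If $\lambda t^*>1$ is fixed and badly approximable, then $q=\Theta(c^{-1/3})$ and*
$$g=\frac{f'(t^*)}{\lambda}-\frac c\lambda\Big(\nu+\frac{\lambda t^*+1}{2}\Big)+\Theta(c^{4/3}),$$
*where the last term is positive.*

*Proof.* We write $X\lesssim Y$ for $X=O(Y)$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. Since $F$ is a rescaling of a fixed function, the estimates in Steps 1–3 are uniform over $\lambda\in\Lambda$, and $\gamma\asymp c$.

*Step 1: a lower bound on $g$.* Define
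$$A(\alpha)=\frac{F(\alpha)}\alpha-\gamma\Big(\nu+\frac{\alpha+1}2\Big).$$
Let $q'>p'\ge1$ be coprime. Give duration $q'/p'$ to the tasks $\lfloor iq'/p'\rfloor$, $0\le i<p'$, and drop the others. This leads from $0$ to $0$ in $q'$ stages. The processed tasks have the states $0,1/p',\dots,(p'-1)/p'$ in some order. The reward per stage is therefore $A(q'/p')+\gamma/(2p')$, so that
$$g\ge A(q'/p')+\frac\gamma{2p'},\qquad\text{and by continuity}\qquad g\ge A(\omega)=\rho-O(\gamma).\tag{11}$$

*Step 2: all positive durations approach $\omega$.* Take any sequence of optimal cycles with $c\to0$ and $\lambda\in\Lambda$. A cycle of length one earns at most $F(1)$, and $\rho-F(1)$ is bounded away from zero. By (11), $q\ge2$ eventually.

The function $L(u)=\rho u-F(u)$ is nonnegative, vanishes only at $0$ and $\omega$, and grows linearly. From $gq\le\sum_kF(u_k)$ and $e\le q$ we get
$$\sum_kL(u_k)\le(\rho-g)q=O(\gamma q).\tag{12}$$
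Fix $\epsilon\in(0,1)$. The total duration $e>q-1$ comes from three groups of tasks.

- Regular tasks with $|u_k-\omega|\ge\epsilon$ satisfy $L(u_k)\ge\delta(\epsilon)u_k$ for some $\delta(\epsilon)>0$. By (12), their total duration is $o(q)$.
- Tasks with $|u_k-\omega|<\epsilon$ satisfy $|\mu-\gamma k-\rho|=O(\epsilon)$ by Lemma 2 i). Their number, and hence their total duration, is $O(1+\epsilon/\gamma)$.
- There is at most one exceptional task, and its duration is less than $a$.

Hence $\limsup\gamma q=O(\epsilon)$, with a constant independent of $\epsilon$. So $\gamma q\to0$.

By (12), every duration is now within $o(1)$ of $0$ or of $\omega$. Since $u_0>1$, we have $u_0=\omega+o(1)$. Every processed task thus has $F'(u_k)=F'(u_0)-\gamma k=\rho+o(1)$. As $F'(0)<\rho$, all positive durations are $\omega+o(1)$. In particular, eventually no task is exceptional.

Also $\mu=F'(u_0)=\rho+o(1)$, whereas $\gamma(\nu+e)\to0$. Lemma 2 i) then gives $e=q$. Statement i) follows from Theorem 7 iv) and the strict monotonicity of $\phi$.

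*Step 3: the period bound.* Write $v_i=u_{k_i}$ and $\alpha=q/p$. Since $\alpha$ is the mean of the $v_i$, we have $\alpha=\omega+o(1)$. Near $\omega$ we have $-F''\asymp1$. For $0<i<p$,
$$F'(v_{i-1})-F'(v_i)=\gamma(k_i-k_{i-1})\asymp\gamma ,$$
so $v_i-v_{i-1}$ is positive and of order $\gamma$.

Put $w_i=i\alpha-s_i$. Then $w_0=w_p=0$ and $2w_i-w_{i-1}-w_{i+1}=v_i-v_{i-1}$. A concave sequence that vanishes at both ends is nonnegative. Comparing $w_i$ with multiples of $i(p-i)$ therefore gives
$$0\le w_i\asymp\gamma\,i(p-i).\tag{13}$$

On the other hand, $s_i\ge k_i$ gives $w_i\le\{i\alpha\}$. If $p\ge2$, choose $0<i<p$ with $iq\equiv1\pmod p$, and put $m=\min\{i,p-i\}$. Then $w_i\le1/p$ and $mq\equiv\pm1\pmod p$. Hence, for some integer $n$,
$$\gamma\,m\,p^2\lesssim1,\qquad\Big|\alpha-\frac nm\Big|=\frac1{mp}.\tag{14}$$
In particular, $q\asymp p\lesssim\gamma^{-1/2}$. This is also true when $p=1$.

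Use (4) to compare the cycle with the allocation of Step 1 for the same $p$ and $q$. The difference of the rewards is
$$\sum_{i=0}^{p-1}\big(F(v_i)-F(\alpha)\big)+\gamma\sum_{i=0}^{p-1}k_i(v_i-\alpha).$$
The first sum is nonpositive by concavity. Since $v_i-\alpha=w_i-w_{i+1}$, the second term equals $\gamma\sum_{i=1}^{p-1}(k_i-k_{i-1})w_i$, which is $O(\gamma^2p^3)$ by (13). Thus $g\le A(\alpha)+\gamma/(2p)+O(\gamma^2p^2)$.

Near $\omega$ we have $\rho-F(\alpha)/\alpha\asymp(\alpha-\omega)^2$. Hence $A(\alpha)\le A(\omega)-\kappa(\alpha-\omega)^2+O(\gamma^2)$ for some $\kappa>0$. Together with (11), this gives
$$0\le g-A(\omega)\le-\kappa(\alpha-\omega)^2+\frac\gamma{2p}+O(\gamma^2p^2),\tag{15}$$
and therefore
$$|\alpha-\omega|\lesssim\sqrt{\gamma/p}+\gamma p.\tag{16}$$
Multiplying (16) by $p\lesssim\gamma^{-1/2}$ completes the proof of ii).

*Step 4: sharpness.* Take $\Lambda=[2/t^*,3/t^*]$. By (16) and ii), $|\alpha-\omega|\le C_1\sqrt c$ for some $C_1>0$. Choose $\lambda(c)$ so that $\omega=2+2C_1\sqrt c$. Then $0<q/p-2\le3C_1\sqrt c$, which forces $p\ge1/(3C_1\sqrt c)$. This proves iii).

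*Step 5: typical arrival rates.* Fix $\omega>1$ of class $\eta$. Constants may now depend on $\omega$ and $\eta$. Since $\omega$ is irrational and $q/p\to\omega$, we have $p\to\infty$. By (16), $p^{-2-\eta}\lesssim\sqrt{\gamma/p}+\gamma p$, and so
$$\gamma\,p^{3+2\eta}\gtrsim1 .$$

For the opposite bound, insert $\gamma\lesssim1/(mp^2)$ into (16). Since $m\le p$, this gives $|\alpha-\omega|\lesssim1/(mp)$. By (14),
$$m^{-2-\eta}\lesssim|\omega-n/m|\lesssim\frac1{mp}.$$
Thus $m\gtrsim p^{1/(1+\eta)}$, and (14) yields
$$\gamma\,p^{2+1/(1+\eta)}\lesssim1 .$$
For almost every $\omega$ these bounds hold for all $\eta>0$, so $q=c^{-1/3+o(1)}$. For $\eta=0$ they give $q\asymp c^{-1/3}$, and then (15) gives $g-A(\omega)\lesssim\gamma^{4/3}$.

Finally, let $\eta=0$ and let $B$ be a large constant. Choose the first convergent $q'/p'$ of $\omega$ with $p'\ge B\gamma^{-1/3}$. Then $p'\lesssim B\gamma^{-1/3}$. For small $\gamma$, (11) gives
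$$g-A(\omega)\ge\frac\gamma{2p'}-O\big(p'^{-4}+\gamma p'^{-2}\big)\ge\frac\gamma{4p'}\gtrsim\gamma^{4/3}.$$
Since $\rho=f'(t^*)/\lambda$, this proves iv). $\blacksquare$

## VII. Examples

The first example applies Theorem 9 to the performance function used in [1]. The second shows that the exceptional task in Theorem 7 cannot be ruled out in general.

**Example 10.** Let $f(t)=1/(1+e^{5-t})$ and $\lambda=1/2$. The hypotheses of Theorem 9 hold, with $t^*\approx6.76$ and $\omega\approx3.38$. For all sufficiently small $c$, an optimal cycle spends about $6.76$ seconds on each processed task and drops two or three tasks after it. The order of the twos and threes is given by $\lfloor iq/p\rfloor$. The durations increase through the period in steps of order $c$. $\square$

**Example 11.** Let $\lambda=1$, $c=0.2$ and $\nu=0$. Take any strictly sigmoidal $f$ with $t_{\rm inf}=1.9$, $f'(0)=0.3$ and $\sup f\le f(1.9)+0.01$.

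A regular task earns at most $H=\sup F-0.361$, and $0<H\le0.639$. A regular task that immediately follows another has state at least $0.9$, so it earns at most $H-0.342<H/2$. A run of $n$ regular tasks followed by a dropped task thus earns at most $(n+1)H/2$. The last task of a cycle is not regular, so a cycle with no exceptional task earns at most $H/2$ per stage.

The cycle $(1.9,\,0.1)$ earns at least $H-0.01+0.03-0.019>H$ in two stages. Hence every optimal cycle has an exceptional task. $\square$

## VIII. Conclusions

We solved the certainty-equivalent decision making queue with identical tasks and strictly sigmoidal performance, up to one-dimensional problems. Over a finite horizon, two monotone rules reduce the exponential search for the processed tasks to a polynomial one. Over an infinite horizon, a periodic policy with a balanced dropping pattern is optimal. In the regime of Theorem 9, its period has order $c^{-1/2}$ in the worst case, and is $c^{-1/3+o(1)}$ for almost every arrival rate.

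The proofs use both the deterministic dynamics and the interchangeability of the tasks. They do not cover the Markov decision process with random queue length, or the heterogeneous tasks of [2], [3]. It remains open how much of the balanced structure survives in those settings.
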